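# A Self-Play Approach to Convex Optimization without an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, *Self-Play Cutting Planes* (`SPC`), that finds the best point of a convex body in $\mathbb R^d$ from pairwise comparisons that need not come from any objective function. We assume that preferences are convex, but not that they are transitive, smooth, or continuous. Best points of continuous convex preferences have been known to exist since 1971, yet the efficient comparison-based algorithms that we know of require a hidden utility. `SPC` finds an $\epsilon$-approximate best point in polynomial time with $O(d^3\log^3(d/\epsilon))$ comparisons on a well-rounded domain. Under strong convexity, $\widetilde O(d^2)$ comparisons suffice. When comparisons are noisy, with an unknown link that may vary from pair to pair, we obtain regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ for continuous dueling bandits without transitivity. We build on the observation behind Self-Play Preference Optimization (Swamy et al., 2024): a distribution that plays a copy of itself breaks even. Combined with convexity, this forces the preference to look linear around a random point.

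## 1. Introduction

Optimization from pairwise comparisons is used to tune retrieval systems, controllers, and generative models when raters can choose between two options but cannot score them. On continuous domains it is studied as the dueling bandit problem (Yue & Joachims, 2009; Kumagai, 2017) and as comparison-based convex optimization (Jamieson et al., 2012; Saha et al., 2021).

The standard model in this literature explains every comparison by a hidden concave utility. This combines two assumptions. One is *convexity*: a compromise between two improvements is an improvement. The other is *transitivity*, which fails when the options are strategies evaluated head to head, or policies judged by a population. The finite-armed theory dropped transitivity a decade ago (Zoghi et al., 2014; Dudík et al., 2015). In the continuous setting, Sonnenschein (1971) showed by a fixed-point argument that an unbeaten point exists without it. This leaves an algorithmic question: ***can an unbeaten point of a convex, intransitive preference be found from polynomially many comparisons?*** To our knowledge, the question has remained open.

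The usual algorithms rely on the utility twice. Its regularity lets them turn comparisons into a gradient direction, and its values let them return the best point visited. Without a utility there may be nothing to differentiate, and the visited points may beat each other in a cycle.

| Approach | Intransitive | Nonsmooth | Feedback | Guarantee |
|---|---|---|---|---|
| Protasov (1996) | ✗ | ✓ | function values | $\mathrm{poly}(d,\log\frac1\epsilon)$ queries |
| Nemirovski et al. (2010) | ✓ | ✓ | gradient vectors | $\mathrm{poly}(d,\log\frac1\epsilon)$ queries |
| Anagnostides et al. (2025) | ✓ | ✗ | gradient vectors | $\mathrm{poly}(d,\log\frac1\epsilon)$ queries |
| Kumagai (2017) | ✗ | ✗ | noisy comparisons | $\widetilde O(\sqrt T)$ regret |
| **`SPC`** (ours) | ✓ | ✓ | comparisons | $\mathrm{poly}(d,\log\frac1\epsilon)$ queries |
| **Noisy `SPC`** (ours) | ✓ | ✓ | noisy comparisons | $\widetilde O(\sqrt T)$ regret |

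*Table 1: What each approach tolerates and what it must observe.*

We answer the question positively using two consequences of the anti-symmetry that Swamy et al. (2024) exploit for reinforcement learning. First, ***a random point breaks even against a slightly shifted copy of itself***. Convexity says that two opposite shifts cannot both win, so they must almost never both lose. Nearby comparisons therefore reveal a half-space. Second, ***one half-space serves both players***. It tells the player seeking a winner where to look, and it tells the player seeking a counterexample which points are already beaten. Our contributions are the following.

**1. We optimize any convex preference in polynomial time.** `SPC` uses $\widetilde O(d^3)$ comparisons, with polylogarithmic dependence on the accuracy. In particular, it solves nonsmooth convex-concave games by only comparing payoffs.

**2. We show that $\widetilde O(d^2)$ comparisons suffice for a well-separated winner.** Up to logarithms, this is Protasov's bound for minimizing a convex function from its exact values.

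**3. We prove $\sqrt T$ regret for continuous dueling bandits without a utility.** We also show that a stronger notion of regret, which agrees with the usual one when a utility exists, is $\Omega(T^{2/3})$ without one.

**Related work, and the sources of the techniques that we borrow, are discussed in Appendix A.**

## 2. Convex Optimization from Comparisons via Self-Play

We first fix the model and the solution concept, then build the algorithm. Complete proofs are in Appendix B.

### 2.1 Preliminaries

Let $d\ge2$, and let $K\subset\mathbb R^d$ be compact and convex with $B(0,r)\subseteq K\subseteq B(0,1)$. We access $K$ through a separation oracle. Running time counts arithmetic operations and oracle calls. Unmarked norms are Euclidean.

**Preference Oracle.** A *preference function* is a Borel map $\mathcal P:K\times K\to[-1,1]$ with $\mathcal P(x,y)=-\mathcal P(y,x)$. We write $x\succeq y$ if $\mathcal P(x,y)\ge0$, and $x\succ y$ if $\mathcal P(x,y)>0$. A *comparison* returns the sign of $\mathcal P(x,y)$, in $\{-1,0,1\}$. Noise is introduced in Section 2.5.

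**Definition 2.1.** $\mathcal P$ is *convex* if, for every $t\in(0,1)$, the relations $x\succeq y$ and $x'\succeq y$ imply $tx+(1-t)x'\succeq y$, and the conclusion is strict whenever $x\succ y$.

This holds whenever $\mathcal P$ has the sign of an anti-symmetric function $\phi(x,y)$ that is concave in $x$. Examples include differences of a concave utility and preferences $x^\top Jy$ between mixed policies, where $J=-J^\top$. The definition does not require such a $\phi$ to exist.

### 2.2 A Brief Introduction to Intransitive Choice

A *Condorcet Winner* is a point $x^\star$ with $x^\star\succeq y$ for all $y\in K$. Write $W(y)=\{x\in K:x\succeq y\}$. The following is the classical existence argument (Fan, 1961; Sonnenschein, 1971).

**Lemma 2.2.** *If $\mathcal P$ is convex, some $x^\star\in K$ lies in the closure of $W(y)$ for every $y\in K$.*

If the sets $W(y)$ are closed, this point is a Condorcet Winner. To see what approximation can mean, consider $\mathcal P(x,y)=\det(x,y)$ on the unit disk. The origin is the winner, and every other point loses to half of the disk, however close to the origin it is. So we cannot ask for a point that loses rarely. We instead ask for a point whose losses can all be undone by small perturbations.

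**Definition 2.3.** A point $\hat x\in K$ is an *$\epsilon$-winner* if, for every $z\in K$, there are $x',z'\in K$ with $\|x'-\hat x\|\le\epsilon$, $\|z'-z\|\le\epsilon$, and $x'\succeq z'$.

If $\phi$ is *any* function with the sign of $\mathcal P$ that is $L$-Lipschitz in each argument, an $\epsilon$-winner satisfies

$$\max_{z\in K}\phi(z,\hat x)\le2L\epsilon.\tag{1}$$

### 2.3 Self-Play Makes Preferences Locally Linear

The set $W(y)$ can be a very narrow cone at $y$, in which case nearly every local comparison is a loss and reveals nothing. Our central lemma shows that such points are rare.

**Lemma 2.4.** *Let $y$ be uniform on an axis-parallel cube of side $2a$, and suppose the cube and its translates by $\pm u$ lie in $K$. Let $Q:K\times K\to[-M,M]$ be Borel and anti-symmetric, with $Q(y+u,y)+Q(y-u,y)\le0$ throughout the cube. Then*

$$\mathbb E\,\big|Q(y+u,y)+Q(y-u,y)\big|\le M\|u\|_1/a.$$

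Taking $Q=\operatorname{sign}\mathcal P$, we find that opposite small steps from a random point almost always have opposite outcomes. This turns comparisons into cuts.

**Lemma 2.5.** *Let $\mathcal P$ be convex and $B(c,\rho)\subseteq K$. For every $\delta'\in(0,1)$ there is a procedure $\mathsf{Cut}(c,\rho)$ that makes $O(d\log(d/\rho))$ comparisons and, with probability at least $1-\delta'$, returns either a Condorcet Winner, or a point $y\in B(c,\rho)$ and a unit vector $v$ such that*

$$x\succeq y\ \Longrightarrow\ \langle v,x-c\rangle\ge-2\rho\qquad\text{for all }x\in K.\tag{2}$$

*Proof Sketch.* Draw $y$ near $c$. Unless $y$ is a winner, $W(y)$ lies in a half-space whose boundary contains $y$. Steps out of the half-space lose, so by Lemma 2.4 steps into it win. We then locate its normal by bisection. ∎

### 2.4 `SPC`: Self-Play Cutting Planes

We use a standard cutting-plane method as a black box.

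**Fact 2.6** (Grünbaum, 1960; Vaidya, 1996). *For a convex body $K'\subseteq B(0,1)$ and $\eta\in(0,1)$, there is a polynomial-time procedure $\mathsf{CP}(K',\eta)$ that proposes points $c_t\in K'$ and receives an arbitrary unit vector $v_t$ after each. It halts after at most $N(\eta)=O(d\log(d/\eta))$ rounds. At that time the set $\{w\in K':\langle v_t,w-c_t\rangle\ge0\ \forall t\}$ contains no ball of radius $\eta$.*

Running this once is not enough. In the disk example, the cuts at two antipodal points leave only a segment, although neither point is near the winner. We therefore let a *candidate* $x$ face a *challenger* $z$. One query, placed just beside the candidate, makes progress for one of them.

> **Algorithm 1: `SPC` (Exact Comparisons)**
>
> **Parameters:** $\lambda=\epsilon/4$, $\gamma=\lambda r/4$, $\theta=\lambda\gamma/5$, $\rho=\theta r$, $K'=(1-\theta)K$.
>
> 1. Start the candidate process $\mathsf{CP}(K',\rho)$.
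> 2. Let $x$ be its next proposal. Start a fresh challenger process $\mathsf{CP}(K',\gamma)$.
> 3. If the challenger has halted, **return** $x$. Otherwise let $z$ be its next proposal.
> 4. Call $\mathsf{Cut}(c,\rho)$ at $c=x+\lambda(z-x)$. If it reports a winner, **return** that point. Otherwise obtain $(y,v)$.
> 5. If $\langle v,z-x\rangle\ge\gamma$, give $v$ to the candidate and go to Line 2. Otherwise give $v$ to the challenger and go to Line 3.

**Theorem 2.7.** *Let $\mathcal P$ be convex and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-winner after*

$$O\!\left(d^3\log^3\frac{d}{r\epsilon}\right)$$

*comparisons, in time polynomial in $d$ and $\log(1/(r\epsilon\delta))$.*

*Proof Sketch.* Each vector given to the candidate keeps $x^\star$ with a margin of about $\lambda\gamma$. A ball near $x^\star$ thus survives all of these cuts, so the candidate cannot halt. Some challenger must therefore halt. When it does, every point of $K$ is close to a point beaten by one of that run's queries, and all of those queries are close to $x$. ∎

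**Corollary 2.8.** *Let $F(a,b)$ be $L$-Lipschitz and convex-concave on a product domain $K$. Using only comparisons between values of $F$, Algorithm 1 finds a point with duality gap at most $4L\epsilon$, within the bounds of Theorem 2.7.*

This follows from (1) with $\phi((a,b),(a',b'))=F(a',b)-F(a,b')$. Two questions help to place these results.

**Q1: *Is the challenger always needed?*** It can be dropped when the winner is well separated. Say that $x^\star$ has *modulus* $\omega$, where $0<\omega(t)\le t$, if $w\succ y$ for all $w,y\in K$ with $\|w-x^\star\|\le\omega(t)$ and $\|y-x^\star\|>t$.

**Theorem 2.9.** *Let $\mathcal P$ be convex, let $x^\star$ have a known modulus $\omega$, and put $\eta=\omega(\omega(\omega(\epsilon)))$ for $\epsilon\in(0,1)$. With probability at least $1-\delta$, a point within $\epsilon$ of $x^\star$ can be found in polynomial time with $O(d^2\log^2(d/(r\eta)))$ comparisons.*

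For example, suppose $\phi$ is $L$-Lipschitz and $\mu$-strongly concave in its first argument. Then $\phi(x^\star,y)\ge\frac\mu2\|y-x^\star\|^2$, so $\omega(t)=\min\{t,\mu t^2/(2L)\}$ is a modulus. The cost is $\widetilde O(d^2)$, with polylogarithmic dependence on $L/\mu$.

**Q2: *Can the strict clause of Definition 2.1 be removed?*** No, even for transitive preferences. Let the utility on the unit ball be the indicator of a hidden ball of radius $2\epsilon$. Every $W(y)$ is convex, and every $\epsilon$-winner is within $3\epsilon$ of the hidden center. All comparisons are ties until the hidden ball is hit, which takes exponentially many queries for small $\epsilon$.

### 2.5 `SPC` in the Dueling Bandit Setting

In round $t$, the learner now picks $x_t,y_t\in K$ and observes a fresh $\pm1$ outcome with mean $\mathcal P(x_t,y_t)$.

**Assumption 2.10.** There are known $L,\kappa\ge1$ and an unknown anti-symmetric $\phi$, concave and $L$-Lipschitz in its first argument, such that $\mathcal P$ has the sign of $\phi$ and $|\phi|/\kappa\le|\mathcal P|\le|\phi|$.

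This covers logistic and probit links, and it lets the link change from pair to pair. The function $\mathcal P(\cdot,y)$ need not be concave or even continuous. Lemma 2.2 gives a Condorcet Winner $x^\star$, and we use the usual regret

$$\mathsf{Reg}(T)=\sum_{t=1}^T\big(\mathcal P(x^\star,x_t)+\mathcal P(x^\star,y_t)\big).$$

Let $\Lambda=\log(8d\kappa LT/(r\delta))$, and set

$$\nu=\frac1{8dLT},\quad\zeta=\frac{\nu r}{d},\quad a=\frac1{8d^2},\quad\beta=\frac1{256d^{3/2}},\quad h=\frac{a\beta}{320d\Lambda},\quad A=\frac{13\kappa}{\beta h}.$$

The algorithm keeps an ellipsoid $E$ of dimension $m\le d$. Lines 2–4 use affine coordinates in which $E$ is the unit ball of $\mathbb R^m$. To *cut along* a unit vector $v$ is to replace $E$ by the smallest ellipsoid containing $\{x\in E:\langle v,x\rangle\ge-1/(2d)\}$. An *estimate at level $\tau$* averages $\lceil2\Lambda/\tau^2\rceil$ duels. The bisection routine $\mathsf{Direction}$ is given in Lemma B.1.

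> **Algorithm 2: `SPC` (Noisy Comparisons)**
>
> Start from $E=B(0,1)$, and stop after $T$ duels.
>
> 1. While $E$ has a semi-axis shorter than $\zeta$, replace $E$ by its central section orthogonal to that axis. If $E$ is a point, duel it against itself from now on.
> 2. If some point $\pm e_i/(2d)$ is outside $K$, cut along the inward normal of a separating hyperplane and go to Line 1.
> 3. Draw a *pivot* $y$ uniformly from $[-a,a]^m$. Let $\mathcal S=\{y\}\cup\{y\pm4he_i:i\le m\}$.
> 4. For $\tau=1,\frac12,\frac14,\dots$, using estimates at level $\tau$:
>    - (a) Estimate $\mathcal P$ on all pairs from $\mathcal S$. If an estimate exceeds $A\tau$ in absolute value, abandon the pivot and go to Line 3.
>    - (b) Run $\mathsf{Direction}(\beta)$, answering $u$ with $+1$ exactly when the estimate of $\mathcal P(y+hu,y)$ is positive. Obtain $(e,t)$.
>    - (c) Estimate $\mathcal P(y+hu,y)$ for the $2m$ vectors $u=8\beta e\pm(e_i-t_ie)$. If all estimates are at least $2\tau$, cut along $t/\|t\|$ and go to Line 1.

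**Theorem 2.11.** *Under Assumption 2.10, with probability at least $1-\delta$, Algorithm 2 has*

$$\mathsf{Reg}(T)=O\big(\kappa^2d^{14}\Lambda^{7/2}\sqrt T\big).$$

*Proof Sketch.* Step (c) relies only on certified wins, so every cut is valid. Passing step (a) at one level keeps the regret per duel at the next level proportional to $\tau$, so each pivot costs $\widetilde O(\sqrt T)$. By Lemma 2.4 and convexity, at least half of the pivots are never abandoned. ∎

**Q3: *Could each played point be charged against its own worst opponent?*** Kumagai (2017) defines regret this way. With a utility and an increasing link, the two definitions agree. Without transitivity, they have different rates.

**Theorem 2.12.** *For every learner and every $T$, some preference on the unit disk satisfies Assumption 2.10 with $\kappa=L=1$ and has*

$$\mathbb E\sum_{t=1}^T\Big(\max_z\mathcal P(z,x_t)+\max_z\mathcal P(z,y_t)\Big)\ge\frac{T^{2/3}}{64}.$$

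## 3. Discussion

Convexity and anti-symmetry suffice for efficient optimization from comparisons, and no objective function is needed. We have not determined the optimal dependence on the dimension. We do not know whether the extra factor of $d$ in Theorem 2.7 over Theorem 2.9 is necessary, and the exponent in Theorem 2.11 is far from practical. Our noisy result controls regret against the Condorcet Winner, and we do not give an upper bound matching Theorem 2.12. Finally, a majority vote among raters with convex preferences need not be convex, so that setting is not covered in general.

## A. Related Work

**Self-Play for Preferences.** Swamy et al. (2024) use anti-symmetry to replace two dueling learners with one no-regret learner that faces itself. When $\mathcal P(\cdot,y)$ is itself concave, such game-solving reductions can be combined with bandit convex optimization (Bubeck et al., 2017; Bakhtiari et al., 2026). A sign or an unknown link destroys that concavity. We keep their use of anti-symmetry and draw a geometric conclusion from it.

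**Convex Optimization from Comparisons.** Yue & Joachims (2009) obtain $T^{3/4}$ regret, and Lu et al. (2026) obtain that rate for adversarial convex losses. Kumagai (2017) obtains $\sqrt{T\log T}$ for smooth, strongly convex costs. Jamieson et al. (2012), Saha et al. (2021), Karabag et al. (2021), and Zhang & Li (2024) study query complexity. All of these works assume an objective.

Recovering a gradient direction from comparisons, as in Lemma B.1, appears in the last two papers. Lee et al. (2018) show that a Lipschitz convex function is nearly linear around a random point. Lemma 2.4 plays that role when there is no function. Algorithm 2 follows Agarwal et al. (2013) in combining ellipsoid cuts with successively finer estimates. The proof of Theorem 2.12 uses a tradeoff between information and distance from equilibrium, similar to that of Fiegel et al. (2025).

**Variational Inequalities.** Nemirovski et al. (2010) solve monotone problems by averaging cutting-plane queries. Their weights depend on the lengths of the gradients, which comparisons do not reveal. The closest work to Algorithm 1 is that of Anagnostides et al. (2025), who solve Lipschitz variational inequalities under the Minty condition. The idea of stepping away from the center to obtain a cut with a margin is theirs. They use continuity to choose the step, whereas our challenger searches for it. Inner searches for discontinuous operators appear in the relaxation methods of Konnov (2001), without logarithmic dependence on the accuracy as far as we know.

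## B. Proofs

Convexity of $K$ gives, for $x\in K$ and $0\le s'\le s\le1$,

$$B\big((1-s)x,\ (s-s')r\big)\subseteq(1-s')K.\tag{3}$$

### B.1 Proof of Lemma 2.2

Let $x$ be a convex combination of $y_1,\dots,y_k$. If $y_i\succ x$ for all $i$, Definition 2.1 gives $x\succ x$, which is impossible. Hence $\operatorname{conv}\{y_1,\dots,y_k\}\subseteq\bigcup_iW(y_i)$ for every finite set of points. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this covering property have the finite intersection property. Apply this to the closures of the sets $W(y)$ and use compactness of $K$. ∎

### B.2 Proof of Lemma 2.4

Put $F(w)=Q(w+u,w)$. Anti-symmetry gives $Q(y-u,y)=-F(y-u)$. The sum inside the absolute value is nonpositive, so the expectation equals $\mathbb EF(y-u)-\mathbb EF(y)$. The laws of $y$ and $y-u$ are within total variation distance $\|u\|_1/(2a)$, and $|F|\le M$. ∎

### B.3 Proof of Lemma 2.5

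We first recover a direction from approximate signs.

**Lemma B.1.** *Let $0<\beta\le1/(8m)$. There is a deterministic procedure $\mathsf{Direction}(\beta)$ that makes $O(m\log(1/\beta))$ queries $u\in\mathbb R^m$, each answered by $\pm1$, and outputs $e\in\{\pm e_1,\dots,\pm e_m\}$ and $t\in[-2,2]^m$. Its queries lie in a fixed set $\mathcal U\supseteq\{e_1,\dots,e_m\}$ of at most $40m^2/\beta$ vectors, each with $\|u\|_1\le3$.*

*Suppose $\|n\|_\infty=1$ and the answer is $\operatorname{sign}\langle n,u\rangle$ whenever $|\langle n,u\rangle|>\beta$. Then $\langle n,e\rangle\ge3/4$, and $|n_i-t_i\langle n,e\rangle|\le2\beta$ for all $i$.*

*Proof.* Scan the $2m$ signed coordinate vectors. Replace the incumbent $e$ by the next vector $e'$ when the answer to $e'-e$ is $+1$. Each step retains a vector whose inner product with $n$ is within $\beta$ of the larger of the two. Thus $\langle n,e\rangle\ge1-2m\beta\ge3/4$ at the end.

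For each $i$, bisect $[-2,2]$ using the queries $e_i-se$, keeping the upper half on the answer $+1$. The current interval $[s_0,s_1]$ always satisfies $n_i-s_0\langle n,e\rangle\ge-\beta$ and $n_i-s_1\langle n,e\rangle\le\beta$. Stop once $s_1-s_0\le\beta$, and set $t_i=s_0$.

Let $\mathcal U$ consist of all $e'-se$, where $e,e'$ are signed coordinate vectors and $s$ lies on the bisection grid. That grid has at most $10/\beta$ points and includes $0$ and $1$. ∎

We also record a normalization bound. If $\langle n,e\rangle>0$, $b\sqrt m<1$, and $|n_i-t_i\langle n,e\rangle|\le b\langle n,e\rangle$ for all $i$, then

$$\left\|\frac t{\|t\|}-\frac n{\|n\|}\right\|\le2b\sqrt m.\tag{4}$$

Indeed, $n'=n/\langle n,e\rangle$ has $\|n'\|\ge1$ and $\|t-n'\|\le b\sqrt m$, and the left side is at most $2\|t-n'\|/\|n'\|$.

**The procedure.** In this subsection set $a=\rho/(2\sqrt d)$, $\beta=\rho/(12d)$, and $h=\delta'a\beta/(120d^2)$. Draw $y$ uniformly from $c+[-a,a]^d$. All points $y\pm hu$ with $u\in\mathcal U$ lie in $B(c,\rho)$.

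If $y$ ties with $y+he_i$ for every $i$, report $y$ as a winner. Otherwise run $\mathsf{Direction}(\beta)$, answering $+1$ exactly when $y+hu\succ y$. Return $y$ and $v=t/\|t\|$.

**The good event.** Let $S=\operatorname{sign}\mathcal P$. If $S(y+hu,y)+S(y-hu,y)>0$, Definition 2.1 gives $y\succ y$. So Lemma 2.4 applies. The sum is an integer, so it is nonzero with probability at most $3h/a$. By a union bound, with probability at least $1-\delta'$,

$$S(y+hu,y)=-S(y-hu,y)\qquad\text{for all }u\in\mathcal U.\tag{5}$$

Assume (5) from now on.

**Correctness.** If $y$ is a Condorcet Winner, both signs in (5) are nonpositive and hence zero. The procedure then reports $y$.

Otherwise some $z\succ y$. No point $y-s(z-y)$ with $s>0$ is in $W(y)$, since that would give $y\succ y$. So $y$ is not interior to the convex set $W(y)$, and there is a unit vector $n$ with $\langle n,x-y\rangle\ge0$ on $W(y)$.

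Let $u\in\mathcal U$. If $\langle n,u\rangle<0$, then $y\succ y+hu$. If $\langle n,u\rangle>0$, then $y\succ y-hu$, and (5) gives $y+hu\succ y$. In particular some coordinate comparison is not a tie, and Lemma B.1 applies to $n/\|n\|_\infty$.

By (4) with $b=3\beta$, we get $\|v-n\|\le\rho/2$. For $x\succeq y$,

$$\langle v,x-c\rangle\ge\langle n,x-y\rangle-\tfrac\rho2\|x-y\|-\|y-c\|\ge-2\rho.\qquad∎$$

### B.4 Proof of Theorem 2.7

Every query center $c$ lies in $K'$, so $B(c,\rho)\subseteq K$ by (3). There are at most $N(\rho)N(\gamma)$ calls to $\mathsf{Cut}$, which gives the stated cost. Take $\delta'=\delta/(N(\rho)N(\gamma))$ and assume that every call succeeds. A Condorcet Winner is an $\epsilon$-winner, so we may also assume that none is reported.

**The candidate never halts.** Let $x^\star$ be as in Lemma 2.2. The inequality in (2) extends to the closure of $W(y)$, so it holds for $x^\star$. Whenever $v$ is given to the candidate at $x$,

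$$\langle v,x^\star-x\rangle=\langle v,x^\star-c\rangle+\lambda\langle v,z-x\rangle\ge-2\rho+\lambda\gamma\ge3\theta.$$

The ball $B((1-2\theta)x^\star,\rho)$ lies in $K'$ by (3), and it lies within distance $3\theta$ of $x^\star$. It therefore satisfies every cut of the candidate. By Fact 2.6, the candidate process cannot halt. Hence one of the first $N(\rho)$ challenger processes halts, and its point $x$ is returned.

**The output is an $\epsilon$-winner.** Fix $z_0\in K$. By (3), $B((1-\lambda)z_0,\gamma)\subseteq K'$. Since the last challenger halted, some $w$ in this ball violates one of its cuts. In that round, $\langle v,w-z\rangle<0$ and $\langle v,z-x\rangle<\gamma$. Consequently,

$$\langle v,w-c\rangle<\langle v,z-c\rangle=(1-\lambda)\langle v,z-x\rangle<\gamma.$$

Let $z'=w-2\gamma v$. It lies in $B((1-\lambda)z_0,3\gamma)\subseteq K$, and $\langle v,z'-c\rangle<-\gamma\le-2\rho$. By (2), the point $y$ of that round satisfies $y\succ z'$. Finally, $\|z'-z_0\|\le\lambda+3\gamma\le\epsilon$ and $\|y-x\|\le\rho+2\lambda\le\epsilon$. ∎

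### B.5 Proof of Theorem 2.9

Set $\theta=\eta/8$ and $\rho=\theta r$. Run $\mathsf{CP}((1-\theta)K,\rho)$, answering each proposal $c_t$ with the vector from $\mathsf{Cut}(c_t,\rho)$. Take $\delta'=\delta/N(\rho)$ and assume that all calls succeed. A reported winner must equal $x^\star$, because $x^\star$ strictly beats every other point. Otherwise we obtain points $y_1,\dots,y_N$ with $N\le N(\rho)$.

We claim that some $y_t$ is within $\omega(\omega(\epsilon))$ of $x^\star$. Suppose not. The ball $B((1-\eta/2)x^\star,\eta r/2)$ lies in $K$ and within $\eta$ of $x^\star$, so all its points beat every $y_t$. By (2), they satisfy $\langle v_t,w-c_t\rangle\ge-2\rho$. Since $3\rho\le\eta r/2$, the concentric ball of radius $\rho$ satisfies $\langle v_t,w-c_t\rangle\ge0$ for every $t$. It also lies in $(1-\theta)K$ by (3). This contradicts Fact 2.6.

Now compare all pairs among the $y_t$, break ties arbitrarily, and output a point $\hat x$ with the most wins. Such a point reaches every other point in at most two steps (Landau, 1953). Otherwise the unreached point would beat $\hat x$ and everything that $\hat x$ beats, and so would have more wins.

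Thus $\hat x\succeq y_s\succeq y_t$ for some $s$, where $y_t$ is the point from the claim. Applying the modulus twice gives $\|y_s-x^\star\|\le\omega(\epsilon)$ and then $\|\hat x-x^\star\|\le\epsilon$. The total number of comparisons is $O(Nd\log(d/\rho)+N^2)$. ∎

### B.6 Proof of Theorem 2.11

Note that $|\phi|\le\kappa$, and that $\phi$ is convex in its second argument. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every completed estimate at level $\tau$ is accurate to within $\tau$. We work on this event. A completed estimate necessarily has $\tau\ge1/T$.

**Step 1: A comparator inside the ellipsoid.** Start from $w=(1-\nu)x^\star$. Whenever Line 1 removes an axis, project $w$ along that axis. This keeps $w$ in $E$ and moves it by less than $\zeta$. The total movement is at most $d\zeta=\nu r$, so $w\in K$ by (3), and $\|w-x^\star\|\le2\nu$ in the original coordinates. Hence, for all $x\in K$,

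$$\phi(w,x)\ge-\frac1{4dT},\qquad\mathcal P(x^\star,x)\le\phi(w,x)+\frac1T.\tag{6}$$

Cuts from Line 2 retain $K\cap E$, and so they retain $w$. When Line 3 is reached, the cube $\mathcal C=[-4a,4a]^m$ lies in $K$, and its $\ell_1$-diameter is at most $1$. All duels for this pivot take place in $\operatorname{conv}\mathcal S=\{y+hu:\|u\|_1\le4\}\subseteq\mathcal C$.

In the current coordinates, let $n$ be a supergradient of $\phi(\cdot,y)$ at $y$. Thus

$$\phi(x,y)\le\langle n,x-y\rangle\tag{7}$$

for all $x\in K$ in the affine hull of $E$.

Suppose step (c) succeeds. Each tested $u$ then has $h\langle n,u\rangle\ge\mathcal P(y+hu,y)\ge\tau>0$. It follows that $|n_i-t_i\langle n,e\rangle|<8\beta\langle n,e\rangle$ for all $i$, and that $\|n\|\ge\tau/(4h)\ge1/T$. By (4), the vector $v=t/\|t\|$ is within $1/(16d)$ of $n/\|n\|$. Using (6), (7), $\|w-y\|\le2$, and $\|y\|\le1/(8d)$,

$$\langle v,w\rangle\ge\frac{\phi(w,y)}{\|n\|}-\frac2{16d}-\frac1{8d}\ge-\frac1{2d}.$$

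So these cuts also retain $w$. If $E$ becomes a point, that point is $w$, and by (6) the remaining regret is at most $2$.

**Step 2: The number of cuts.** Let $V$ be the product of the semi-axes of $E$, each divided by $\zeta$. Initially $\log V=O(d\Lambda)$, and $V\ge1$ just before any cut. By the shallow-cut ellipsoid lemma (Grötschel et al., 1988), a cut of depth $-1/(2d)$ multiplies volume by at most $e^{-c_0/d}$, for an absolute constant $c_0>0$.

The new ellipsoid contains half of the old one, so its semi-axes are at least $\zeta/2$. Each of the at most $d$ axis removals therefore multiplies $V$ by at most $2$. Altogether there are $O(d^2\Lambda)$ cuts.

**Step 3: At least half of the pivots are regular.** Define

$$\psi(s)=\operatorname{sign}(s)\log(1+T|s|),\qquad\alpha_i^\pm=\phi(y\pm4he_i,y),\qquad H(x)=\max_{z\in\mathcal C}\phi(z,x).$$

Call the pivot $y$ *regular* if

- (i) $|\psi(\alpha_i^+)+\psi(\alpha_i^-)|\le\beta/20$ for every $i$, and
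- (ii) $1+TH(p)\le2(1+TH(y))$ for every $p\in\mathcal S$.

Concavity gives $\alpha_i^++\alpha_i^-\le0$, and $\psi$ is odd and increasing. So Lemma 2.4, whose proof holds in any affine coordinates, applies to $Q=\psi\circ\phi$ with $M=\Lambda$. By Markov's inequality, (i) fails with probability at most $80d\Lambda h/(a\beta)=1/4$.

The function $H$ is convex on $\mathcal C$, with values in $[0,\kappa]$. Along any line, $f=\log(1+TH)$ is therefore unimodal, with total variation at most $2\Lambda$. Integrating along coordinate lines gives $\mathbb E|f(y\pm4he_i)-f(y)|\le4\Lambda h/a$. So (ii) fails with probability at most $8d\Lambda h/(a\log2)\le1/4$.

**Step 4: A regular pivot is never abandoned.** Put $g=h\|n\|_\infty$ and $\Gamma=\max_{p,p'\in\mathcal S}|\phi(p,p')|$. By (7), $H(y)\le g/h$. Then (ii) gives

$$\Gamma\le\max_{p\in\mathcal S}H(p)\le\frac{3\max\{g,1/T\}}h.\tag{8}$$

Suppose first that $g\ge1/T$. By (7), $\alpha_i^+\le4hn_i\le-\alpha_i^-$. By (i), the images of these three numbers under $\psi$ lie in an interval of length $\beta/20$. On that interval, the derivative of $\psi^{-1}$ is at most $2(1/T+4h|n_i|)\le10g$. Hence $-\alpha_i^--\alpha_i^+\le\beta g/2$.

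The function $u\mapsto h\langle n,u\rangle-\phi(y+hu,y)$ is convex and nonnegative. We have just bounded it by $\beta g/2$ at the points $\pm4e_i$. Writing $\bar n=n/\|n\|_\infty$, we obtain, for all $\|u\|_1\le4$,

$$g\langle\bar n,u\rangle-\beta g/2\ \le\ \phi(y+hu,y)\ \le\ g\langle\bar n,u\rangle.$$

Consider a level $\tau\le\beta g/(2\kappa)$. Whenever $|\langle\bar n,u\rangle|>\beta$, the value $\mathcal P(y+hu,y)$ has the sign of $\langle\bar n,u\rangle$ and magnitude greater than $\tau$. So Lemma B.1 applies in step (b). Each vector tested in step (c) then satisfies $\langle\bar n,u\rangle\ge6\beta-2\beta=4\beta$. Thus $\mathcal P(y+hu,y)\ge3\beta g/\kappa\ge6\tau$, and step (c) succeeds.

Now suppose that an estimate is completed at a level $\tau<1$. If $g\ge1/T$, the failure of step (c) at level $2\tau$ implies $g<4\kappa\tau/\beta$. If $g<1/T$, we use $1/T\le\tau$. In both cases (8) gives $\Gamma\le12\kappa\tau/(\beta h)$. Every estimate in step (a) therefore has absolute value at most $\Gamma+\tau\le A\tau$. The same bound is automatic at $\tau=1$.

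So every regular pivot leads to a cut, unless the horizon ends first. Each pivot is regular with conditional probability at least $1/2$. By Step 2 and Azuma's inequality, outside an additional event of probability $\delta/2$, the algorithm draws $O(d^2\Lambda)$ pivots.

**Step 5: The regret of any pivot.** If a level $\tau<1$ is reached, step (a) was passed at level $2\tau$. Assumption 2.10 then gives $\Gamma\le2\kappa(A+1)\tau\le4\kappa A\tau$.

Let $s=2h/\sqrt d$ and $w^-=y-s(w-y)$. Since $\|w-y\|_1\le2\sqrt d$, we have $w^-\in\operatorname{conv}\mathcal S$. For $p\in\mathcal S$, concavity gives $\phi(w^-,p)\ge-\Gamma$ and

$$(1+s)\,\phi(y,p)\ge\phi(w^-,p)+s\,\phi(w,p).$$

Hence $\phi(w,p)\le3\Gamma/s$. By convexity in the second argument, this bound holds for all $p\in\operatorname{conv}\mathcal S$.

By (6), each duel at level $\tau$ therefore costs at most $2/T+O(\kappa A\tau\sqrt d/h)$. This also holds at $\tau=1$, because a duel costs at most $2$. A level makes $O(d^2)$ estimates, so it contains $O(\min\{d^2\Lambda/\tau^2,T\})$ duels. Over dyadic $\tau$,

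$$\sum_\tau\tau\min\{d^2\Lambda/\tau^2,\ T\}=O\big(d\sqrt{\Lambda T}\big).$$

Apart from the $2/T$ terms, which total at most $2$, a pivot costs

$$O\!\left(\frac{\kappa^2d^{3/2}\sqrt{\Lambda T}}{\beta h^2}\right)=O\big(\kappa^2d^{12}\Lambda^{5/2}\sqrt T\big).$$

Multiplying by the $O(d^2\Lambda)$ pivots completes the proof. ∎

### B.7 Proof of Theorem 2.12

Let $\Delta=T^{-1/3}/2$. For $b\in\{\pm\Delta e_1\}$, define

$$\mathcal P_b(x,y)=\tfrac18\det(x-b,\ y-b).$$

This function is anti-symmetric, affine and $1$-Lipschitz in $x$, and bounded by $1/2$ in absolute value. Taking $z-b$ of length $1/2$ and orthogonal to $x-b$ shows that $\max_z\mathcal P_b(z,x)\ge\|x-b\|/16$. With

$$D_b=\sum_{t=1}^T\big(\|x_t-b\|+\|y_t-b\|\big),$$

it suffices to show that $\mathbb E_bD_b\ge\Delta T/2$ for one of the two values of $b$.

Suppose $\mathbb E_bD_b<\Delta T/2$ for one of them. We have $|\mathcal P_b(x,y)-\mathcal P_{-b}(x,y)|\le\Delta\|x-y\|/4$. For $\pm1$ variables with means $p,q\in[-\frac12,\frac12]$, the KL divergence is at most $\frac43(p-q)^2$. A duel therefore contributes at most

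$$\frac{\Delta^2\|x-y\|^2}{12}\le\frac{\Delta^2}6\big(\|x-b\|+\|y-b\|\big).$$

By the chain rule, the KL divergence between the two transcripts is at most $\Delta^3T/12=1/96$. By Pinsker's inequality, their total variation distance is below $1/4$.

Markov's inequality gives $\Pr_b(D_b\le2\Delta T)\ge3/4$, so this event has probability at least $1/2$ under $-b$. Since $D_b+D_{-b}\ge4\Delta T$ always holds, $\mathbb E_{-b}D_{-b}\ge\Delta T$. ∎
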